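# Backward Error of Enclosures for Nilpotent Linear Interval Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An enclosure has inflation factor $t$ if no component of it is wider than in the optimal enclosure of the same system with all radii multiplied by $t$. For systems with $(|A_c^{-1}|\Delta)^k=0$, we prove that the factor $4\sqrt k$ is attainable in polynomial time, whatever the size of the system. For each $k\ge16$, attaining the factor $\sqrt k/4$ is NP-hard.

**Keywords.** Linear interval equations, enclosure, backward error, semidefinite programming, NP-hardness

## 1 Introduction

Consider $n$ linear interval equations in $n$ unknowns,

$$[A_c-\Delta,\,A_c+\Delta]\,x=[b_c-\delta,\,b_c+\delta].\tag{1.1}$$

For $t\ge0$, let $X(t)$ be the solution set after all radii have been multiplied by $t$:

$$X(t)=\{x;\ (A_c-E)x=b_c+f\text{ for some }|E|\le t\Delta,\ |f|\le t\delta\}.$$

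Let $[\underline x(t),\overline x(t)]$ be the smallest interval vector containing $X(t)$, and put $w(t)=\overline x(t)-\underline x(t)$. An *enclosure* is an interval vector $[\underline y,\overline y]\supseteq X(1)$.

Finding the optimal enclosure is NP-hard (Rohn and Kreinovich [15]). So is finding one with bounded relative or absolute overestimation (Kreinovich and Lakeyev [7]). Rohn [14] proved that an absolute overestimation polynomial in $n$ is NP-hard to achieve even when $\varrho(|A_c^{-1}|\Delta)=0$.

These results concern the forward error. We ask about the backward error on Rohn's class: *how much more uncertain would the data have to be to justify the computed width?* We say that an enclosure has *inflation factor* $t$ if

$$\overline y-\underline y\le w(t).\tag{1.2}$$

This measure is invariant under scaling of the equations, the unknowns and the right-hand side. Ben-Tal and Nemirovski [2] assess relaxations of interval matrix inequalities in the same spirit.

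The answer is governed by the nilpotency index $k$ of $|A_c^{-1}|\Delta$. Unless P = NP, the best factor attainable in polynomial time has exact order $\sqrt k$. We know of no earlier bound on this class that is independent of $n$. The three classical methods examined in [14] have no such bound, already for $k=2$ (Section 6).

## 2 Preliminaries

Absolute values and inequalities are understood entrywise, $e$ is the vector of ones, and $\|C\|_{\infty,1}=\max\{\|Cz\|_1;\ |z|\le e\}$. We use two results on this norm. The first is Grothendieck's inequality with Krivine's constant [9]; see also [1].

**Proposition 1.** *Let $K=1.783$. For each real matrix $C$ and all vectors $\zeta_j$ in the unit ball of a Euclidean space,*

$$\sum_l\Big\|\sum_jC_{lj}\zeta_j\Big\|_2\le K\|C\|_{\infty,1}.$$

Briët, Regev and Saket [4, Theorem 1.3 and Section 1] proved that $\|B\|_{\infty,1}$ is NP-hard to approximate within any fixed factor greater than $2/\pi$, even for positive semidefinite $B$. We need only the following case.

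**Proposition 2.** *Given a rational square matrix $B$, it is NP-hard to compute a number between $\frac23\|B\|_{\infty,1}$ and $\|B\|_{\infty,1}$.*

For nonsingular $A_c$, put

$$R=A_c^{-1},\qquad x_c=Rb_c,\qquad M=|R|\Delta.$$

Let $\mathcal N_k$ be the class of systems (1.1) with rational data, nonsingular $A_c$ and $M^k=0$. A rational system satisfies $\varrho(M)=0$ if and only if it belongs to $\mathcal N_n$. For example, a block triangular system with $k$ real nonsingular diagonal blocks belongs to $\mathcal N_k$.

Take a system in $\mathcal N_k$ and let $|E|\le t\Delta$. Then $(RE)^k=0$, so $A_c-E$ is nonsingular, and the solution of $(A_c-E)x=b_c+f$ is

$$x=x_c+\sum_{r=1}^k(RE)^{r-1}R(Ex_c+f).\tag{2.1}$$

Thus $w(t)$ is finite for every $t$, and it is nondecreasing in $t$.

## 3 Main result

**Theorem 1.**

*(i) There is a polynomial-time algorithm which, given a rational system (1.1) with nonsingular $A_c$ and $\varrho(M)=0$, computes a rational enclosure $[\underline y,\overline y]$. If $M^k=0$, this enclosure satisfies*

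$$\overline y-\underline y\le w(4\sqrt k)\tag{3.1}$$

*and*

$$[\underline y,\overline y]\subseteq[\underline x(2k),\overline x(2k)].\tag{3.2}$$

*(ii) If P $\ne$ NP, then for no $k\ge16$ does a polynomial-time algorithm compute enclosures with inflation factor $\sqrt k/4$ on $\mathcal N_k$. This remains true for unit lower triangular interval matrices with the real right-hand side $(1,0,\dots,0)^T$.*

**Comments.** 1) The algorithm is deterministic, and the polynomial bounding its running time does not depend on $k$.

2) If $b_c=0$, then $X(t)$ and the computed enclosure are both symmetric about the origin. In this case (3.1) gives the inclusion (3.2) with $4\sqrt k$ in place of $2k$.

3) Steps 1–3 below prove (i), and Steps 4–5 prove (ii). Step 1 uses the random assignment of variables familiar from decoupling [13]. Related estimates for general polynomials [5], [11] depend on the number of variables, whereas ours depends on $k$ and the degree only. Step 2 iterates Grothendieck's inequality in the Banach lattice form due to Krivine [8]. Similar semidefinite programs bound Lipschitz constants of neural networks [10], [17]. Step 4 carries the amplification of probabilities of Moore and Shannon [12] and Valiant [16] over to interval coefficients.

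**Proof.** Take a system in $\mathcal N_k$, where we may assume $k\le n$, and fix a component $i$. Let $\mathcal P$ be the set of pairs $P=(E,f)$ with $|E|\le\Delta$ and $|f|\le\delta$. For pairs $P_s=(E_s,f_s)$ define the $r$-linear form

$$L_r(P_1,\dots,P_r)=\big(RE_r\,RE_{r-1}\cdots RE_2\,R(E_1x_c+f_1)\big)_i,$$

and put

$$p_r=\max\{|L_r(P_1,\dots,P_r)|;\ P_1,\dots,P_r\in\mathcal P\}.$$

By (2.1), the perturbation $P$ changes the $i$th component of the solution by

$$F(P)=\sum_{r=1}^kL_r(P,\dots,P).$$

Hence

$$|x_i-(x_c)_i|\le p_1+\dots+p_k\qquad\text{for each }x\in X(1).\tag{3.3}$$

The maximum $p_r$ allows a different perturbation in each factor, which no single system can realize. We first show that inflation compensates for this freedom.

*Step 1: comparison with the inflated system.* For $t>0$ put

$$\mu(t)=\min\{\overline x_i(t)-(x_c)_i,\ (x_c)_i-\underline x_i(t)\}.$$

We shall prove that for $1\le r\le k$,

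$$t^rp_r\le1.65^{\,r-1}k^{r/2}\,\frac{w_i(t)}2,\tag{3.4}$$

$$t^rp_r\le\binom kr\mu(t).\tag{3.5}$$

Draw an arc $j\to j'$ whenever $M_{j'j}>0$. Since $M^k=0$, each directed walk has at most $k$ vertices. Define the *level* of $j$ as the largest number of vertices in a walk ending at $j$. Levels increase strictly along arcs. If $j$ has level $k$, then the $j$th column of $M$ vanishes. So does the $j$th column of $\Delta$, because $R$ has no zero column.

Each $P=(E,f)\in t\mathcal P$ therefore splits into $k$ parts with disjoint supports,

$$P=P^0+P^1+\dots+P^{k-1}.$$

Here $P^0=(0,f)$, and for $m\ge1$ we put $P^m=(E^m,0)$, where $E^m$ keeps the columns of $E$ of level $m$. (In this step, superscripts on $P$ and $E$ are labels.)

We claim that $L_r(P_1^{m_1},\dots,P_r^{m_r})=0$ unless $m_1<\dots<m_r$. If $m_s=0$ for some $s\ge2$, one matrix factor is zero. If $m_s\ge1$, all nonzero rows of $RE_s^{m_s}$ have level greater than $m_s$, so $E_{s+1}^{m_{s+1}}RE_s^{m_s}=0$ for $1\le m_{s+1}\le m_s$. This proves the claim.

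For $S=\{m_1<\dots<m_r\}\subseteq\{0,\dots,k-1\}$ write

$$L_S(P_1,\dots,P_r)=L_r(P_1^{m_1},\dots,P_r^{m_r}).$$

By the claim, $L_r=\sum_{|S|=r}L_S$.

Fix $r$, choose $P_1,\dots,P_r\in\mathcal P$ attaining $p_r$, and put $\ell_S=L_S(P_1,\dots,P_r)$ for $|S|=r$. Thus $p_r=|\sum_{|S|=r}\ell_S|$. Given a map $\varphi:\{0,\dots,k-1\}\to\{1,\dots,r\}$ and signs $\sigma_0,\dots,\sigma_{k-1}$, form the single perturbation

$$Q=t\sum_{m=0}^{k-1}\sigma_mP_{\varphi(m)}^m\in t\mathcal P.$$

By multilinearity and the claim,

$$F(Q)=\sum_{S\ne\emptyset}t^{|S|}c_S(\varphi)\prod_{m\in S}\sigma_m,\tag{3.6}$$

where $c_S(\varphi)$ does not depend on the signs. Moreover, $c_S(\varphi)=\ell_S$ whenever $S=\{m_1<\dots<m_r\}$ and $\varphi(m_s)=s$ for each $s$.

Let the signs be independent and uniform. The products in (3.6) are then orthonormal and have mean zero. Since $F(Q)$ stays in an interval of length $w_i(t)$, its variance is at most $w_i(t)^2/4$. Hence, for every $\varphi$,

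$$t^{2r}\sum_{|S|=r}c_S(\varphi)^2\le\frac{w_i(t)^2}4.$$

Now average over a uniformly random $\varphi$. For each $S$ with $|S|=r$, the equality $c_S(\varphi)=\ell_S$ holds with probability at least $r^{-r}$. This gives

$$t^{2r}\sum_{|S|=r}\ell_S^2\le r^r\,\frac{w_i(t)^2}4.$$

By the Cauchy–Schwarz inequality,

$$t^{2r}p_r^2\le\binom kr r^r\,\frac{w_i(t)^2}4\le k^r\,\frac{r^r}{r!}\,\frac{w_i(t)^2}4.$$

Since $r^r/r!\le\exp(r-1)$ and $\exp(1/2)<1.65$, we obtain (3.4).

For (3.5), note that one of the two functions $\mu(t)\pm F(Q)$ is nonnegative for all signs, and that its mean is $\mu(t)$. Multiplying it by $\prod_{m\in S}\sigma_m$ and averaging gives $t^{|S|}|c_S(\varphi)|\le\mu(t)$. Choosing a suitable $\varphi$ for each $S$, we get $t^r|\ell_S|\le\mu(t)$. Summation over $S$ yields (3.5).

*Step 2: estimating $p_r$.* We shall compute in polynomial time a rational $q_r$ such that

$$p_r\le q_r\le1.8^{\,r-1}p_r.\tag{3.7}$$

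The vector $E_1x_c+f_1$ ranges over the box $[-u,u]$, where $u=\Delta|x_c|+\delta$. So we may take $q_1=p_1=(|R|u)_i$. Let $r\ge2$.

Define an $n\times n^2$ matrix $U$ and an $n^2\times n$ matrix $V$ by $U_{a,(a,j)}=1$ and $V_{(a,j),j}=\Delta_{aj}$, all other entries being zero. The matrices with $|E|\le\Delta$ are exactly the products $UDV$ with $D$ diagonal and $|D|\le I$. Let $c^T$ be the $i$th row of $RU$. Put $B_1=VR$, and $B_s=VRU$ for $2\le s<r$. For $1\le s\le r$ define

$$\nu_s(y)=\max\,c^TD_rB_{r-1}D_{r-1}\cdots B_sD_sy,\tag{3.8}$$

the maximum being over diagonal matrices with $|D_l|\le I$. Each $\nu_s$ is a seminorm which depends only on $|y|$ and is monotone in $|y|$. Furthermore,

$$\nu_1(u)=p_r,\qquad\nu_r(y)=|c|^T|y|,\qquad\nu_s(y)=\max_{|z|\le|y|}\nu_{s+1}(B_sz).$$

For $\tau>0$, let $\omega$ be the maximum of $c^TZ_rc$ over positive semidefinite matrices $Z_1,\dots,Z_r$ satisfying, for all $j$ and all $s<r$,

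$$(Z_1)_{jj}\le u_j^2+\tau^2,\qquad(Z_{s+1})_{jj}\le(B_sZ_sB_s^T)_{jj}+\tau^2.\tag{3.9}$$

The matrices $Z_s=z_sz_s^T$ with $z_1=D_1u$ and $z_{s+1}=D_{s+1}B_sz_s$ are feasible. Hence $p_r\le\sqrt\omega$.

For the reverse estimate, take a feasible point, and let $a_s$ be the vector with entries $\sqrt{(Z_s)_{jj}}$. Fix $s<r$, represent $Z_s$ as the Gram matrix of vectors $\zeta_j$, and put

$$y_l=\Big\|\sum_j(B_s)_{lj}\zeta_j\Big\|_2.$$

By (3.9), $a_{s+1}\le y+\tau e$. Diagonal matrices attaining $\nu_{s+1}(y)$ in (3.8) give a vector $\psi$ with $\nu_{s+1}(y)=\psi^Ty$. Changing signs in $D_{s+1}$ shows that $|\psi|^T|y'|\le\nu_{s+1}(y')$ for every $y'$. Proposition 1, applied to $\operatorname{diag}(|\psi|)B_s\operatorname{diag}(a_s)$, now gives

$$\nu_{s+1}(y)\le|\psi|^Ty\le K\max_{|z|\le a_s}|\psi|^T|B_sz|\le K\nu_s(a_s).$$

Consequently,

$$\nu_{s+1}(a_{s+1})\le K\nu_s(a_s)+\tau\nu_{s+1}(e).$$

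We also have $\nu_1(a_1)\le p_r+\tau\nu_1(e)$ and, by the triangle inequality, $\sqrt{c^TZ_rc}\le\nu_r(a_r)$. Therefore

$$p_r\le\sqrt\omega\le K^{r-1}(p_r+\tau\Lambda),\qquad\Lambda=\sum_{s=1}^r|c|^T|B_{r-1}|\cdots|B_s|\,e,\tag{3.10}$$

where the matrix product is empty for $s=r$.

It remains to choose $\tau$ and the accuracy. The number

$$\bar p=|c|^T|B_{r-1}|\cdots|B_1|u$$

is an upper bound on $p_r$. It is a sum of at most $n^{2r}$ products. Each of them is at most $p_r$, as is seen by taking matrices $D_l$ with a single nonzero entry in (3.8). If $\bar p=0$, put $q_r=0$. Otherwise put

$$\kappa=\frac{\bar p}{1000\,n^{2r}}\le\frac{p_r}{1000},\qquad\tau=\frac\kappa\Lambda.$$

Since $r\le n$, these numbers have polynomial length.

The feasible set of (3.9) contains the ball of radius $\tau^2/2$, in the Frobenius norm, about the point $Z_s=(\tau^2/2)I$. It lies in a ball whose radius has polynomial length, because

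$$\operatorname{tr}Z_{s+1}\le\|B_s\|_F^2\operatorname{tr}Z_s+n^2\tau^2.$$

Membership in it is decidable in polynomial time. The ellipsoid method [6, Chapter 4] thus finds $\omega$ within $\kappa^2$ in polynomial time. From this we get a rational $q_r$ with $\sqrt\omega\le q_r\le\sqrt\omega+3\kappa$. By (3.10),

$$p_r\le q_r\le1.004\,K^{r-1}p_r\le1.8^{\,r-1}p_r,$$

which is (3.7).

*Step 3: the enclosure.* For each $i$ compute $d_i=q_1+\dots+q_n$, and return $[x_c-d,\,x_c+d]$. For $r>k$ we have $p_r=0$, hence $q_r=0$, so the algorithm need not know $k$. By (3.3) and (3.7), the output is an enclosure.

Take $t=4\sqrt k$ in (3.4). Since $1.8\cdot1.65<3$,

$$d_i\le\frac{w_i(4\sqrt k)}2\sum_{r\ge1}\frac{3^{r-1}}{4^r}=\frac{w_i(4\sqrt k)}2.$$

This is (3.1). Taking $t=2k$ in (3.5), we get

$$d_i\le\mu(2k)\sum_{r\ge1}\frac{1.8^{\,r-1}}{2^r\,r!}=\frac{\exp(0.9)-1}{1.8}\,\mu(2k)\le\mu(2k).$$

This gives (3.2) and completes the proof of (i).

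*Step 4: a subsystem insensitive to inflation.* Let $k\ge16$. Put

$$h=\lfloor(k-1)/2\rfloor,\qquad J=\lceil12\sqrt k\rceil.$$

Choose a rational $\eta$ of length $O(\log k)$ with $3.5/\sqrt k\le\eta\le4/\sqrt k$. Then $\eta\le1$. Since $h\ge7k/16$, we also have $h\eta^2\ge5$.

An *amplifier* with input $\xi$ and output $\xi'$ has the unknowns $y_{s,j}$ for $0\le s\le h$ and $v_{s,j}$ for $0\le s<h$, where $|j|\le J$. Its equations are

$$\begin{aligned}
y_{0,0}&=\xi,\qquad y_{0,j}=0\quad(j\ne0),\\
v_{s,j}&=[-\eta,\eta]\,y_{s,j},\\
y_{s+1,j}&=\tfrac12(y_{s,j-1}+v_{s,j-1})+\tfrac12(y_{s,j+1}-v_{s,j+1}),\\
\xi'&=\sum_j\operatorname{sgn}(j)\,y_{h,j}.
\end{aligned}\tag{3.11}$$

Terms with second index outside $[-J,J]$ are omitted. If the interval coefficients take the values $\theta_{s,j}$, then $\xi'=G(\theta)\xi$ for a number $G(\theta)$.

Suppose that all $|\theta_{s,j}|\le1$. Consider a random walk $(W_s)$ which starts at $0$ and is killed on leaving $[-J,J]$. At time $s$ it moves from $j$ to $j\pm1$ with probabilities $(1\pm\theta_{s,j})/2$. Then $y_{s,j}$ equals $\xi$ times the probability that the walk is alive and at $j$ at time $s$. Thus $G(\theta)$ is the expectation of $\operatorname{sgn}W_h$, with killed walks counted as zero. In particular,

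$$|G(\theta)|\le1\qquad\text{whenever all }|\theta_{s,j}|\le1.\tag{3.12}$$

Let $g$ be the value of $G$ when all $\theta_{s,j}=\eta$. By symmetry, the value is $-g$ when all $\theta_{s,j}=-\eta$. For the walk with constant bias $\eta$ and no killing, Hoeffding's inequality gives

$$\Pr(W_h\le0)\le\exp(-h\eta^2/2)\le\exp(-2.5).$$

Since $h\eta\le2\sqrt k$, Kolmogorov's inequality gives

$$\Pr\Big(\max_{s\le h}|W_s|>J\Big)\le\Pr\Big(\max_{s\le h}|W_s-s\eta|\ge10\sqrt k\Big)\le\frac h{100k}\le\frac1{200}.$$

Hence $g\ge1-2\exp(-2.5)-\frac1{200}>0.83$, so that

$$g^2>\tfrac23.\tag{3.13}$$

The amplifier therefore acts as a coefficient which reaches $\pm0.83$, yet stays in $[-1,1]$ when the radii are multiplied by $1/\eta$.

*Step 5: the reduction.* Given a rational $m\times m$ matrix $B$, build the following system:

- the equation $x_1=1$;
- $m$ amplifiers with the common input $x_1$ and outputs $\alpha_1,\dots,\alpha_m$;
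- the equations $\beta_l=\sum_jB_{lj}\alpha_j$ for $l=1,\dots,m$;
- $m$ further amplifiers with inputs $\beta_l$ and outputs $\beta_l'$;
- the equation $x_n=\sum_l\beta_l'$.

Every equation expresses a new unknown through earlier ones. So the interval matrix is unit lower triangular, and the right-hand side is $(1,0,\dots,0)^T$. The size is

$$n=O(mk^{3/2}),\tag{3.14}$$

and the construction takes time polynomial in $k$ and the length of $B$.

To see that the system is in $\mathcal N_k$, assign a height to each unknown. In the first $m$ amplifiers, give $y_{s,j}$ height $s$ and $v_{s,j}$ height $s+1$. In the other amplifiers, add $h$ to these values. Give $x_1$ height $0$, the $\alpha_j$ and $\beta_l$ height $h$, and the $\beta_l'$ and $x_n$ height $2h$.

No equation expresses an unknown through a higher one. Hence $R_{j'a}\ne0$ implies that $x_{j'}$ is at least as high as $x_a$. Also, $\Delta_{aj}>0$ implies that $x_a$ is higher than $x_j$. Heights therefore increase strictly along the arcs of $M$. It follows that $M^{2h+1}=0$, and $2h+1\le k$.

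Each solution satisfies

$$x_n=\sum_{l,j}G_l'B_{lj}G_j,$$

where $G_j$ and $G_l'$ are the values of $G$ in the $2m$ amplifiers. These values depend on disjoint sets of interval coefficients. Giving them the values $\pm g$ with suitable signs, we obtain

$$w_n(1)\ge2g^2\|B\|_{\infty,1}.$$

On the other hand, $\eta\sqrt k/4\le1$, so (3.12) yields

$$w_n(\sqrt k/4)\le2\|B\|_{\infty,1}.$$

By (3.13), every enclosure with inflation factor $\sqrt k/4$ thus satisfies

$$\tfrac23\|B\|_{\infty,1}\le\tfrac12(\overline y_n-\underline y_n)\le\|B\|_{\infty,1}.$$

By Proposition 2, computing such an enclosure is NP-hard. This proves (ii). □

## 4 Application 1: triangular systems

A rational triangular system with a real nonzero diagonal belongs to $\mathcal N_n$. The inflation factor $4\sqrt n$ is therefore attainable for such systems in polynomial time.

Conversely, if P $\ne$ NP, the factor $n^{1/3-\gamma}$ is not attainable for them in polynomial time for any fixed $\gamma\in(0,\frac13)$. To prove this, carry out Step 5 with $k=m^{\lceil1/\gamma\rceil}$. The reduction remains polynomial. By (3.14), $n=O(k^{3/2+\gamma})$, and hence

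$$n^{1/3-\gamma}=O(k^{1/2-\gamma}).$$

This is below $\sqrt k/4$ for all sufficiently large $m$, so Proposition 2 applies again.

## 5 Application 2: Rohn's systems

The hard systems of [14] have the form

$$\begin{pmatrix}1&[-\varepsilon e^T,\varepsilon e^T]\\0&A^{-1}\end{pmatrix}x=\begin{pmatrix}0\\ [-\beta e,\beta e]\end{pmatrix}\tag{5.1}$$

with special matrices $A$. For every nonsingular rational $A$ and all rational $\varepsilon,\beta>0$, the system (5.1) belongs to $\mathcal N_2$. By (3.2), each bound computed by our algorithm is reached or exceeded by a solution of the system with fourfold radii.

This is consistent with the arbitrarily large absolute overestimation established in [14]. Indeed,

$$\overline x_1(t)=-\underline x_1(t)=t^2\varepsilon\beta\|A\|_{\infty,1},\tag{5.2}$$

and the proof in [14] lets $\beta$ grow, which enlarges the optimal enclosure as well.

## 6 Application 3: classical methods

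In (5.1), take $\varepsilon=\beta=1$ and let $A$ be a Hadamard matrix of order $m=n-1$. For $|z|\le e$ we have $\|Az\|_1\le\sqrt m\,\|Az\|_2\le m^{3/2}$. So (5.2) gives

$$w_1(t)\le2t^2m^{3/2}.$$

Each of the three methods discussed in [14] returns an interval containing $[-m^2,m^2]$ for $x_1$:

- The interval Gaussian algorithm ends by evaluating $\sum_{j\ge2}[-1,1]\,[\underline y_j,\overline y_j]$, where each $[\underline y_j,\overline y_j]$ contains the exact range $[-m,m]$.
- The explicit bound $(I-M)^{-1}|R|(\Delta|x_c|+\delta)$ has first component $e^T|A|e=m^2$.
- Preconditioning by $R$ replaces $A^{-1}$ by $I$ and the lower part of the right-hand side by $[-me,me]$. The exact range of $x_1$ in the resulting system is $[-m^2,m^2]$.

All three methods thus have inflation factor at least $(n-1)^{1/4}$ on these systems, with no complexity assumption. The algorithm of Theorem 1 has factor at most $4$ on the whole of $\mathcal N_2$.

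## 7 Concluding remark

Theorem 1 determines the best polynomial-time inflation factor on $\mathcal N_k$, $k\ge16$, up to the constant $16$, provided P $\ne$ NP. Two finer questions are left open. If inclusion in $[\underline x(t),\overline x(t)]$ is required instead of (1.2), we know only that the threshold lies between $\sqrt k/4$ and $2k$. For triangular systems measured by their size, the exponent of $n$ lies between $1/3$ and $1/2$. The value $1/3$ also occurs as a threshold in the coin problem [3], which concerns the same kind of amplification as Step 4.
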